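# How Much Evaluation Does Offline Policy Selection Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy selection (OPS) asks for a near-best policy among $K$ candidates, using logged data. Liu, Nagarajan, Patterson and White showed that an $(\varepsilon,\delta)$-sound OPS algorithm yields off-policy evaluation (OPE) with accuracy $3\varepsilon/2$ and failure probability about $\delta\log(V/\varepsilon)$, where $V$ bounds the values. Their converse requires accuracy $\varepsilon/2$ and failure probability $\delta/K$. We close this gap, up to a constant factor in the number of episodes. We first remove the logarithm while adding only two states to the MDP. We then show that selection yields *pessimistic* evaluation: lower confidence bounds of width $(1+\eta)\varepsilon$, for any fixed $\eta>0$, that are too high with probability at most $\delta/(2K)$ and too low with probability at most $\delta/2$. Such bounds of width $\varepsilon$ suffice for selection, so the two tasks are equivalent in the worst case. The reduction is black-box and assumes nothing about coverage, convexity or rates. As an application, we determine the worst-case sample complexity of tabular OPS.

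## 1 Introduction

Offline reinforcement learning usually produces several policies, one of which must be chosen without further interaction. A common approach estimates each policy's value and takes the largest. This seems to do more work than necessary, since the task asks for a policy and not for its value.

Liu et al. [8] proved that, in the worst case, much of this work is unavoidable. They add two states and one time step to an MDP, so that selection compares the target policy with a known reward, and then run a binary search on that reward. This turns an $(\varepsilon,\delta)$-sound selector into a $(3\varepsilon/2,m\delta)$-sound evaluator, where $m=\lceil\log_2(V/\varepsilon)\rceil$. Conversely, they note that an $(\varepsilon/2,\delta/K)$-sound evaluator suffices for selection.

The two statements differ by a factor of $3$ in accuracy and of $mK$ in confidence, and the first is empty when $m\delta\ge1$. Even the factor of $3$ matters: under partial coverage, evaluation can be easy at one accuracy and impossible at a slightly smaller one. This leaves two questions. *Can evaluation be reduced to selection with no loss in confidence?* And *which evaluation task is exactly as hard as selecting among $K$ policies?*

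Our first contribution is a reduction that adds the same two states and one time step, and gives accuracy $(1+\eta)\varepsilon$ with failure probability $\delta$. It enters the original MDP only with a known probability $p$. Selection then resolves values at scale $\varepsilon/p$ but consumes only a fraction $p$ of the real episodes. Coarse comparisons are therefore cheap enough to repeat.

Our second and main contribution is a reduction that gains a factor of $K$ in confidence. It extracts from any sound selector the lower confidence bounds that pessimistic selection needs. The resulting lower bound matches the upper bound in accuracy, confidence and number of candidates. We also give examples showing that the constants in the accuracy, the asymmetry between the two tails, and the change of construction are all necessary.

## 2 Background

An MDP $M$ has $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state and rewards in $[0,r_{\max}]$. An episode ends early if it reaches a terminal state. Policies are memoryless, and $J_M(\pi)$ is the expected return of $\pi$. We write $V$ for an upper bound on the values, by default $Hr_{\max}$. The data are independent episodes of a behavior policy $\pi_b$. Algorithms may be randomized, and $\log$ is the natural logarithm.

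An *OPE class* $\mathcal I$ consists of a target policy $\pi$ and a nonempty set of instances $x=(M,\pi_b)$ with common states, actions and horizon. We write $J(x)=J_M(\pi)\in[0,V]$. An algorithm knows $\mathcal I$ but not $x$. A problem with several target policies is a collection of classes, one per target.

A class is *dominated* if all its reward distributions have densities with respect to one $\sigma$-finite measure. This holds, for example, if rewards lie in a fixed countable set.

## 3 The Sample Complexity of Selection

The first definition is from [8]. The second describes lower confidence bounds and keeps the two kinds of error apart.

**Definition 1 (Sound OPS and OPE).** An OPS algorithm is $(\varepsilon,\delta)$-sound on a set of instances $(M,\pi_b,\Pi)$ if, on each of them, its output $\hat\pi\in\Pi$ satisfies
$$\Pr\Big(J_M(\hat\pi)<\max_{\pi\in\Pi}J_M(\pi)-\varepsilon\Big)\le\delta.$$
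An estimator $\hat J$ is $(\varepsilon,\delta)$-sound on $\mathcal I$ if $\Pr(|\hat J-J(x)|>\varepsilon)\le\delta$ for all $x\in\mathcal I$.

**Definition 2 (Sound pessimistic evaluation).** An estimator $L$ is $(w,\alpha,\beta)$-sound on $\mathcal I$ if, for all $x\in\mathcal I$,
$$\Pr(L>J(x))\le\alpha\qquad\text{and}\qquad\Pr(L<J(x)-w)\le\beta.$$
We call $w$ its width.

Let $N_{\rm OPS}$, $N_{\rm OPE}$ and $N_{\rm PE}$ be the least numbers of episodes for which these three guarantees are attainable. Shifting an estimate by $w/2$ gives
$$N_{\rm OPE}(\mathcal I;\tfrac w2,\alpha+\beta)\ \le\ N_{\rm PE}(\mathcal I;w,\alpha,\beta)\ \le\ N_{\rm OPE}(\mathcal I;\tfrac w2,\min\{\alpha,\beta\}).\tag{1}$$

Throughout, $\varepsilon>0$, $0<\delta\le1/20$ and $0<\eta\le1$. We write $C_\eta=C\log(2/\eta)$, where $C$ is a universal constant that may differ between statements. All proofs are in Appendix B.

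### 3.1 Pessimistic Evaluation as a Subroutine for OPS

The upper bound is the familiar argument for pessimism [1, 4]. We record it because our lower bound matches it.

**Theorem 1 (Upper bound).** Suppose that for each $\pi\in\Pi$ we have an $(\varepsilon,\alpha_\pi,\beta)$-sound estimate $L_\pi$ of its value, all computed from the same data. Then choosing a maximizer of $L_\pi$ is $(\varepsilon,\beta+\sum_\pi\alpha_\pi)$-sound.

For $K$ candidates, $(\varepsilon,\delta/(2K),\delta/2)$-sound estimates are thus enough. Only overestimation needs a union bound.

### 3.2 OPS is Not Easier than Pessimistic Evaluation

We use the following extension of the construction in [8, 14].

**Definition 3 (Fork).** Let $\mathcal I_1,\dots,\mathcal I_K$, $K\ge2$, be OPE classes with disjoint state spaces and a common horizon. Add a root state and a terminal state. The root has $K$ distinguished actions, called exits, which the behavior policy takes with known probabilities $b_1,\dots,b_K$. Other root actions terminate with no reward.

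An instance of the *fork* $\mathcal F$ specifies, for each $i$, an instance $x_i=(M_i,\pi_{b,i})\in\mathcal I_i$, a *gate* $p_i\in[0,1]$ and a *bonus* $u_i\in[0,V]$. Exit $i$ pays $u_i$. It then moves to the initial state of $M_i$ with probability $p_i$, and terminates otherwise. Inside $M_i$ the data follow $\pi_{b,i}$. Candidate $i$ takes exit $i$ and then follows the target policy of $\mathcal I_i$, so its value is
$$J_i=u_i+p_iJ(x_i).$$
The gates and bonuses are revealed to the algorithm.

We also allow the root to be replaced by a known deterministic tree without rewards, with the exits among the actions at its leaves. Then $b_i$ is the probability that an episode takes exit $i$.

The construction of [8] has $K=2$, $p_1=0$, $p_2=1$ and $u_2=0$. A smaller positive gate does not worsen the density ratios inside $M_i$, because it multiplies the occupancies of the candidate and of the behavior policy by the same factor.

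**Theorem 2 (Lower bound).** Suppose that some OPS algorithm is $(\varepsilon,\delta)$-sound on $\mathcal F$ with $n\ge\log(1/\delta)$ episodes.

(a) For every $i$,
$$N_{\rm OPE}\big(\mathcal I_i;(1+\eta)\varepsilon,\delta\big)\le C_\eta\,nb_i.$$
For this it is enough that the algorithm be sound on instances with $p_j=0$ for all $j\ne i$.

(b) If the classes are dominated, there are an index $i_0$ and numbers $\alpha_i\ge0$ with $\sum_{i\ne i_0}\alpha_i\le\delta^2$ such that, for every $i\neq i_0$,
$$N_{\rm PE}\big(\mathcal I_i;(1+\eta)\varepsilon,\alpha_i,\delta^2\big)\le C_\eta\,nb_i.$$
In particular, with $B=\sum_jb_j$, some index $i$ satisfies
$$N_{\rm PE}\Big(\mathcal I_i;(1+\eta)\varepsilon,\frac{\delta}{2K},\frac\delta2\Big)\le 4C_\eta\,\frac{nB}{K}.\tag{2}$$

The quantity $nb_i$ is the expected number of episodes in which the selector sees exit $i$. The evaluator therefore uses only a constant multiple of the data that the selector had for that branch. For $K$ copies of one dominated class $\mathcal I$, the bound reads
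$$n\ \ge\ \frac{K}{4C_\eta}\,N_{\rm PE}\Big(\mathcal I;(1+\eta)\varepsilon,\frac\delta{2K},\frac\delta2\Big).$$
These are the parameters of Theorem 1, up to the factor $1+\eta$. By (1), we also obtain ordinary OPE with accuracy $(1+\eta)\varepsilon/2$ and failure probability $\delta$.

The proof first turns the selector into threshold tests. For (b), we place the real data in one branch and fill the others with simulated low-value instances. The test answers "high" if the real branch would be selected with probability near one. Only one branch can be selected, so when all branches have low value these tests must rarely fire together. By independence, their false-alarm probabilities have a small sum once the largest is left out. The second step is a search over thresholds, in which the gates make the total cost a convergent series.

### 3.3 Implication: The Two Tasks Are Equivalent

One might suspect that the gates merely create a harder problem. The next result rules this out by comparing both tasks on the same instances. Let $N_{\rm LB}(\mathcal F;w,\delta)$ be the least number of episodes of the fork from which one can compute $L_1,\dots,L_K$ such that, on every instance,
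$$\sum_i\Pr(L_i>J_i)\le\frac\delta2\qquad\text{and}\qquad\max_i\Pr(L_i<J_i-w)\le\frac\delta2.$$
Call a fork *symmetric* if its classes are copies of one class and its $b_i$ are equal.

**Corollary 1 (Equivalence).** For every symmetric fork of dominated classes,
$$\frac{N_{\rm LB}(\mathcal F;(1+\eta)\varepsilon,\delta)}{C_\eta}-\log\frac1\delta\ \le\ N_{\rm OPS}(\mathcal F;\varepsilon,\delta)\ \le\ N_{\rm LB}(\mathcal F;\varepsilon,\delta).$$
For an arbitrary fork of dominated classes, the same holds with width $2(1+\eta)\varepsilon$ on the left.

### 3.4 Implication: Sharp Worst-Case Bounds

We now return to the setting of [8]. A star denotes the least sample size for which some behavior policy and some algorithm are sound on all MDPs of the stated size. Soundness is required for all targets, or for all sets of at most $K$ candidates. As in [8], the first reward of the enlarged MDPs in the next result may be as large as $V=Hr_{\max}$.

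**Corollary 2 (Worst-case reduction).** For $\varepsilon<V/2$ and $2\le K\le A$,
$$N^*_{\rm OPS}(S+2,A,H+1,2;\varepsilon,\delta)\ \ge\ \frac{A}{C_\eta}\,N^*_{\rm OPE}\big(S,A,H;(1+\eta)\varepsilon,\delta\big),$$
$$N^*_{\rm OPS}(KS+2,A,H+1,K;\varepsilon,\delta)\ \ge\ \frac{A}{C_\eta}\,N^*_{\rm PE}\Big(S,A,H;(1+\eta)\varepsilon,\frac{\delta}{2K},\frac\delta2\Big).$$

No domination assumption is needed here. The reduction also sharpens the lower bound $\tilde\Omega(A^{H-1}/\varepsilon^2)$ of [8] to the exact order.

**Corollary 3 (Tabular rate).** Let all rewards lie in $[0,1]$. If $H\ge2$, $2\le K\le A^{H-1}$, $S\ge H+3K$ and $\varepsilon\le1/6$, then, with universal constants,
$$N^*_{\rm OPS}(S,A,H,K;\varepsilon,\delta)=\Theta\!\left(\frac{A^H\log(K/\delta)}{\varepsilon^2}\right).$$

## 4 Comparison to the Existing Reduction

Table 1 lists the evaluation guarantees that are necessary or sufficient for $(\varepsilon,\delta)$-sound selection. Two-sided accuracy is converted to width by (1).

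*Table 1. Our necessary conditions allow the factor $C_\eta$ in the number of episodes.*

| Result | Width | Overestimation | Underestimation |
|---|---|---|---|
| Necessary, [8] | $3\varepsilon$ | $m\delta$ | $m\delta$ |
| Necessary, Theorem 2(a) | $2(1+\eta)\varepsilon$ | $\delta$ | $\delta$ |
| Necessary, Theorem 2(b) | $(1+\eta)\varepsilon$ | $\delta/(2K)$ | $\delta/2$ |
| Sufficient, Theorem 1 | $\varepsilon$ | $\delta/(2K)$ | $\delta/2$ |
| Sufficient, [8] | $\varepsilon$ | $\delta/K$ | $\delta/K$ |

The natural further strengthenings of Theorem 2 are false.

**Proposition 1 (Limits of the reduction).**

(i) In neither part of Theorem 2 can $1+\eta$ be replaced by a number below $1$. For $\eta<1$, the exceptional index in (b) cannot be removed.

(ii) For every $K\ge 2$ there is a symmetric fork with $N_{\rm OPS}(\mathcal F;1/8,\delta)\le\lceil8K\log(1/\delta)\rceil$, on which $(1/8,\delta/K)$-sound OPE of a candidate needs at least $K\log(K/(2\delta))$ episodes.

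(iii) For every integer $d\ge1$ and $\varepsilon=2^{-d-3}$, there is a class $\mathcal I$ with $V=1$ and $N_{\rm OPE}(\mathcal I;2\varepsilon,\delta)\ge\log_2(d/(4\delta))$, for which the construction of [8] admits $(\varepsilon,\delta)$-sound OPS with $\lceil4\log(1/\delta)\rceil$ episodes.

By (ii), selection is not equivalent to two-sided evaluation at failure probability $\delta/K$. By (iii), no sharper analysis of the construction in [8] can make its loss independent of $V/\varepsilon$ for every class.

## 5 Conclusion

In the worst case, selecting among $K$ policies costs as much data as computing lower confidence bounds that are simultaneously valid and individually tight. This removes the logarithm from the earlier reduction, gives the optimal accuracy, and identifies where $K$ enters.

Our results concern sample size only. The estimators in Theorem 2(b) come from a minimax theorem and need not be efficiently computable, and we have not optimized the universal constants. A particular candidate set whose values depend on shared unknowns may also be easier than a fork. Characterizing such sets remains open.

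## Appendix A. Related Work

The closest work is [8], which takes the comparison against a known reward from [14]. The same device transfers a specific evaluation lower bound to policy optimization in [7]. Lower confidence bounds are widely used to evaluate and select policies [1, 4, 6, 12, 13]. We are not aware of an earlier black-box converse that produces such bounds from an arbitrary selector.

For offline bandits, Xiao et al. [16] prove a minimax lower bound containing the logarithm of the number of arms. They also justify pessimism through a weighted minimax criterion. Di et al. [2] characterize convex Gaussian offline bandits up to doubly logarithmic factors, with exact rates in the tabular case. For policy optimization from passive trajectories, Xiao et al. [15] prove the lower bound $\Omega(A^{\min(S-1,H)}\log(1/\delta)/\varepsilon^2)$. Corollary 3 uses their combination lock, and its factor $\log K$ is the counterpart of the one known for bandits. Theorem 2 differs from these results in that it fixes no statistical model.

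Estimating a functional by tests at shrinking separations is due to Donoho and Liu [3]. Their sharp results use regularity of the problem across scales. Polyanskiy and Wu [11] remove this assumption for linear functionals on convex models. In our proof, the gates supply what is needed across scales. Least favorable priors, Poisson sample sizes and majority votes are classical tools. For two known distributions, search among many populations is studied in [9], and testing with unequal error probabilities in [10].

## Appendix B. Technical Details

### B.1 Proof of Theorem 1

Let $\pi^\dagger$ be a best candidate. With probability at least $1-\beta-\sum_\pi\alpha_\pi$, no value is overestimated and $L_{\pi^\dagger}\ge J_M(\pi^\dagger)-\varepsilon$. On this event,
$$J_M(\hat\pi)\ge L_{\hat\pi}\ge L_{\pi^\dagger}\ge J_M(\pi^\dagger)-\varepsilon.\qquad\square$$

### B.2 Proof of Theorem 2

Put
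$$\gamma=2.1\sqrt\delta<\tfrac12,\qquad\rho=4\gamma(1-\gamma).$$
Since $\delta\le1/20$, we have $2\gamma\le\rho\le\min\{0.997,\,8.4\sqrt\delta\}$. Hence $\rho\le\delta^c$ with $c=1/3000$: use the second bound when $\delta\le8.4^{-4}$ and the first otherwise.

Call a class *$(w,\Lambda,a)$-testable* if, for every $p\in(0,1]$ and $t\in\mathbb R$, there is a randomized test that observes a $\mathrm{Poisson}(\Lambda p)$ number of episodes and

- answers "high" with probability at most $a$ whenever $J(x)<t$;
- answers "low" with probability at most $\gamma$ whenever $J(x)>t+w/p$.

We call the first error a *false alarm* and the second a *miss*. Such a class is also $(w/p,\Lambda p,a)$-testable for each $p\in(0,1]$, and $(w',\Lambda,a)$-testable for each $w'\ge w$.

#### From tests to estimates

**Lemma 1.** If $\mathcal I$ is $(w,\Lambda,a)$-testable with $a\le\gamma$, then
$$N_{\rm PE}\big(\mathcal I;(1+\eta)w,\delta^2a,\delta^2\big)\le C_\eta\Lambda.$$
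Moreover, the left side is zero unless $\Lambda\ge c\log(1/\delta)$.

*Proof.* Let $[\ell,\ell+\Delta]$ be the smallest closed interval containing all values $J(x)$. If $\Delta\le(1+\eta)w$, output $\ell$ without using data.

Otherwise there are instances $x,x'$ and a threshold $t$ with $J(x)<t$ and $J(x')>t+w$. With probability $e^{-\Lambda}$, the test for $p=1$ sees no episode, and it then behaves identically under $x$ and $x'$. Therefore $e^{-\Lambda}\le a+\gamma\le\rho\le\delta^c$, that is,
$$\Lambda\ge c\log(1/\delta).\tag{3}$$

If a test errs with probability $\theta\le\gamma$, the majority of $2k+1$ independent runs errs with probability
$$\sum_{j>k}\binom{2k+1}{j}\theta^j(1-\theta)^{2k+1-j}\le4^k\theta^{k+1}(1-\theta)^k\le\theta\rho^k.\tag{4}$$

*The search.* While $\Delta>(1+\eta)w$, set
$$g=\max\{w,\Delta/2\},\qquad p=w/g,\qquad t=\ell+(\Delta-g)/2,$$
and take a majority vote of the test for $(p,t)$. Replace the interval by $[t,\ell+\Delta]$ if the vote is "high", and by $[\ell,t+g]$ if it is "low". Both have length $(\Delta+g)/2$, so the sequence of lengths is deterministic. At the end, output the left endpoint $L$.

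The left endpoint can pass $J(x)$ only through a false alarm. The right endpoint can drop below $J(x)$ only through a miss. Thus $L>J(x)$ requires a false alarm, and $L<J(x)-(1+\eta)w$ requires a miss.

*Sizes of the votes.* Let $k_0=3/c$, so that $\rho^{k_0}\le\delta^3$.

Call a round *coarse* if $\Delta>2w$. Such a round multiplies $\Delta$ by $3/4$. Number the coarse rounds $j=0,1,\dots$ backwards from the last one. In round $j$ we have $p=2w/\Delta\le(3/4)^j$. This round uses fresh samples and $k=k_0(j+1)$.

Every remaining round has $p=1$ and halves $\Delta-w$, which is at most $w$ when these rounds begin. There are at most $\lceil\log_2(1/\eta)\rceil$ of them. Given the outcome of the coarse rounds, at most $2/\eta$ thresholds can be queried in them. These rounds all share one fresh collection of $2k_1+1$ independent samples of size $\mathrm{Poisson}(\Lambda)$, where $k_1=k_0\lceil1+\log(2/\eta)\rceil$.

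*Errors.* Apply (4) to each coarse round, conditionally on the past. For the remaining rounds, condition on the coarse rounds and take a union bound over all thresholds that could be queried. We have
$$\sum_{j\ge0}\rho^{k_0(j+1)}+\frac2\eta\,\rho^{k_1}\le\frac{\delta^3}{1-\delta^3}+\delta^3\le3\delta^3.$$
So some false alarm occurs with probability at most $3\delta^3a$, and some miss with probability at most $3\delta^3\gamma$.

*Episodes.* The total number of episodes $T$ is Poisson with mean at most $\kappa\Lambda$, where
$$\kappa=2k_1+1+\sum_{j\ge0}\big(2k_0(j+1)+1\big)(3/4)^j=O(\log(2/\eta)).$$
By Markov's inequality for $e^T$, together with (3) and $\kappa\ge k_0$,
$$\Pr(T>3\kappa\Lambda)\le e^{(e-4)\kappa\Lambda}\le e^{-\kappa\Lambda}\le\delta^3.$$
Draw all the Poisson sizes in advance. If $T>3\kappa\Lambda$, output $\inf_xJ(x)$, and otherwise run the search. This estimator uses at most $\lfloor3\kappa\Lambda\rfloor$ episodes. Its two error probabilities are at most $3\delta^3a\le\delta^2a$ and $3\delta^3\gamma+\delta^3\le\delta^2$. $\square$

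#### Making the branches independent

Let $\lambda=5n$. Give the selector $N\sim\mathrm{Poisson}(\lambda)$ episodes. It uses the first $n$ if $N\ge n$, and makes an arbitrary choice otherwise. We have
$$\Pr(N<n)\le e^n\,\mathbb Ee^{-N}=e^{n-5n(1-1/e)}\le e^{-2n}\le\delta^2.$$
The modified selector therefore fails with probability at most $1.1\delta$. We use it from now on.

Let $X_i$ be the list of episodes of $M_i$ contained in the data. By Poisson splitting, the $X_i$ are independent, and $X_i$ consists of $\mathrm{Poisson}(\lambda b_ip_i)$ independent episodes of $x_i$. The episodes that enter no $M_i$ are independent of these lists and have a known law. Given $X_1,\dots,X_K$, we can thus simulate the selector's input exactly: prepend the known initial steps, add the episodes that enter no branch, and shuffle uniformly.

#### Proof of part (a)

We show that $\mathcal I_i$ is $(2\varepsilon,\lambda b_i,\gamma)$-testable. Fix $p$ and $t$. If no instance has $J(x)<t$, or none has $J(x)>t+2\varepsilon/p$, a constant answer makes no errors.

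Otherwise $r=pt+\varepsilon$ lies in $[0,V]$. Set $(p_i,u_i)=(p,0)$, and $(p_j,u_j)=(0,r)$ for $j\ne i$. Use the observed sample as $X_i$, and answer "high" exactly when candidate $i$ is selected.

If $J(x)<t$, then $J_i<r-\varepsilon$. If $J(x)>t+2\varepsilon/p$, then $J_i>r+\varepsilon$. Either error of the test is therefore a failure of the selector, and has probability at most $1.1\delta\le\gamma$. Lemma 1 and (1) give (a). $\square$

#### Proof of part (b)

We use Kneser's minimax theorem [5] in the following form. Let $\mathcal T$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal P$ be a nonempty convex set. If $f:\mathcal T\times\mathcal P\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal T}\sup_{\mathcal P}f=\sup_{\mathcal P}\min_{\mathcal T}f$.

*Step 1: the best false-alarm probabilities.* Fix $i$, $p\in(0,1]$ and $t$. Identify a test on $\mathrm{Poisson}(\lambda b_ip)$ episodes with its probability $\varphi$ of answering "high", as a function of the sample. Let $\mathcal T_i(p,t)$ be the set of tests with $\mathbb E_x\varphi\ge1-\gamma$ for all $x\in\mathcal I_i$ with $J(x)>t+\varepsilon/p$. It contains $\varphi\equiv1$. Define
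$$a_i(p,t)=\min_{\varphi\in\mathcal T_i(p,t)}\ \sup_{x:\,J(x)<t}\mathbb E_x\varphi,\qquad a_i=\sup_{p,t}a_i(p,t),$$
where an empty supremum is $0$.

The state and action spaces are finite and the class is dominated, so all laws of the sample have densities with respect to one $\sigma$-finite measure $\nu$. Each map $\varphi\mapsto\mathbb E_x\varphi$ is therefore weak-$*$ continuous on $L^\infty(\nu)$. By the Banach–Alaoglu theorem, the convex set $\mathcal T_i(p,t)$ is weak-$*$ compact. Hence the minimum is attained, and $\mathcal I_i$ is $(\varepsilon,\lambda b_i,a_i)$-testable.

If some instance has $J(x)<t$, Kneser's theorem gives
$$a_i(p,t)=\sup_\mu\ \min_{\varphi\in\mathcal T_i(p,t)}\mathbb E_{x\sim\mu}\mathbb E_x\varphi,\tag{5}$$
where $\mu$ ranges over finitely supported distributions on $\{x\in\mathcal I_i:J(x)<t\}$. We will prove
$$\sum_ia_i-\max_ia_i\le\gamma.\tag{6}$$

*Step 2: an experiment with no high candidate.* Fix $\xi\in(0,1)$, and call $i$ *active* if $a_i>0$. For active $i$, use (5) to choose $p_i$, $t_i$ and $\mu_i$ such that
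$$\mathbb E_{x\sim\mu_i}\mathbb E_x\varphi\ge(1-\xi)a_i\quad\text{for all }\varphi\in\mathcal T_i(p_i,t_i).\tag{7}$$
The right side is positive, so $\varphi\equiv0$ is not in $\mathcal T_i(p_i,t_i)$. Thus some instance has value above $t_i+\varepsilon/p_i$, while the instances in the support of $\mu_i$ have value below $t_i$. It follows that $0<t_i<V$, and $u_i=V-p_it_i$ is an allowed bonus. For inactive $i$, set $p_i=u_i=0$ and let $\mu_i$ be any point mass.

In the *null experiment*, draw $x_i\sim\mu_i$ independently and run the selector on the resulting instance. The lists $X_1,\dots,X_K$ remain independent, and every candidate has value at most $V$.

*Step 3: tests from the selector.* For active $i$ and any sample $y$, let $s_i(y)$ be the probability of selecting $i$ when $X_i$ is replaced by $y$ and everything else is drawn as in the null experiment. Put
$$\tau=\gamma/4,\qquad\varphi_i(y)=\mathbf 1\{s_i(y)\ge1-\tau\}.$$
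Suppose branch $i$ holds an instance $x$ with $J(x)>t_i+\varepsilon/p_i$. Then $J_i>V+\varepsilon$, so $i$ is the only acceptable choice, whichever instances are drawn in the other branches. Hence $\mathbb E_x[1-s_i]\le1.1\delta$. By Markov's inequality,
$$\Pr\nolimits_x(\varphi_i=0)\le\frac{1.1\delta}{\tau}=\frac{4.4\delta}{\gamma}\le\gamma.$$
Thus $\varphi_i\in\mathcal T_i(p_i,t_i)$.

In the null experiment, let $Z_i=\varphi_i(X_i)$ for active $i$, and $Z_i=0$ otherwise. These are independent Bernoulli variables. By (7), their means satisfy $\theta_i\ge(1-\xi)a_i$.

*Step 4: only one candidate is selected.* Let $Z=\sum_iZ_i$ and $\sigma=\mathbb EZ=\sum_i\theta_i$. The events of selecting different candidates are disjoint, so
$$\Pr(Z\ge1)\ge\sum_{i\text{ active}}\Pr(i\text{ is selected},\,Z_i=1)=\sum_{i\text{ active}}\mathbb E[s_i(X_i)Z_i]\ge(1-\tau)\sigma.$$
Since $\tau\le1/8$, this gives $\sigma\le8/7$. It also gives
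$$\mathbb E(Z-1)_+=\sigma-\Pr(Z\ge1)\le\tau\sigma.$$

On the other hand, $(Z-1)_+$ counts the indices $i$ for which $Z_i=1$ and $Z_j=1$ for some $j<i$. Using independence, $1-\theta_j\le e^{-\theta_j}$, and $1-e^{-y}\ge y/2$ on $[0,8/7]$, we obtain
$$\mathbb E(Z-1)_+=\sum_i\theta_i\Big(1-\prod_{j<i}(1-\theta_j)\Big)\ge\frac12\sum_{j<i}\theta_i\theta_j=\frac14\Big(\sigma^2-\sum_i\theta_i^2\Big)\ge\frac\sigma4\Big(\sigma-\max_i\theta_i\Big).$$
Comparing the two bounds yields $\sigma-\max_i\theta_i\le4\tau=\gamma$, which also holds trivially if $\sigma=0$.

The left side equals $\min_j\sum_{i\ne j}\theta_i$, which is nondecreasing in each $\theta_i$. Hence $(1-\xi)(\sum_ia_i-\max_ia_i)\le\gamma$. Letting $\xi\to0$ proves (6).

*Step 5: conclusion.* Let $i_0$ maximize $a_i$. By (6), $\sum_{i\neq i_0}a_i\le\gamma$. So Lemma 1 applies to every $i\ne i_0$ and gives the claim with $\alpha_i=\delta^2a_i$.

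Among these $K-1$ indices, fewer than half have $b_i>2B/(K-1)$, and fewer than half have $\alpha_i>2\delta^2/(K-1)$. Some index therefore has both $b_i\le4B/K$ and $\alpha_i\le4\delta^2/K\le\delta/(2K)$. This proves (2). $\square$

### B.3 Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, assume that $N_{\rm OPS}$ is finite, and apply Section B.2 with $n=\max\{N_{\rm OPS},\lceil\log(1/\delta)\rceil\}$.

In a symmetric fork the $a_i$ are equal, so (6) gives $a_i\le\gamma/(K-1)$; set $w=\varepsilon$. In a general fork, set $w=2\varepsilon$ and replace $a_{i_0}$ by $\gamma$, using the tests from part (a) for that index. In both cases every $\mathcal I_i$ is $(w,\lambda b_i,a_i)$-testable, with $a_i\le\gamma$ and $\sum_ia_i\le2\gamma\le1$.

Fix an instance of the fork. If $p_i=0$, output $L_i=u_i$, which is exact. Otherwise let $\Lambda_i=\lambda b_ip_i$, so that $\mathcal I_i$ is $(w/p_i,\Lambda_i,a_i)$-testable. Lemma 1 gives a $((1+\eta)w/p_i,\delta^2a_i,\delta^2)$-sound estimator $L$ that uses $n_i\le C_\eta\Lambda_i$ episodes. Moreover, $n_i=0$ unless $\Lambda_i\ge c\log(1/\delta)$.

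Collect $\lceil\lambda\max\{2C_\eta,16/c\}\rceil$ episodes of the fork. If $n_i>0$, the number entering $M_i$ is binomial with mean at least $\max\{2n_i,16\log(1/\delta)\}$. By the Chernoff bound, it is below $n_i$ with probability at most $\delta^2$. In that case output $L_i=u_i\le J_i$. Otherwise compute $L$ from the first $n_i$ of these episodes and output $L_i=u_i+p_iL$.

Then $\sum_i\Pr(L_i>J_i)\le\delta^2$ and $\Pr(L_i<J_i-(1+\eta)w)\le2\delta^2$. Both bounds are at most $\delta/2$. $\square$

### B.4 Proof of Corollary 2

Fix a behavior policy and a selector that is sound on all enlarged MDPs with $n$ episodes.

We first check that $n\ge\log(1/\delta)$. Let a root action of probability at most $1/2$ pay either $0$ or $V$, let another pay $V/2$, and let every root action terminate. Take these two actions as the candidates. Since $\varepsilon<V/2$, the two MDPs require different choices. The first action is absent from the data with probability at least $2^{-n}$, so $2\delta\ge2^{-n}$. Hence $n\ge\log_2(1/(2\delta))\ge\log(1/\delta)$.

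For the first inequality, attach the $S$ original states to the least likely root action, which has probability at most $1/A$. For each target policy, apply Theorem 2(a) to the class of all MDPs on these states, with the given behavior policy. The other gate is zero, so only $S+2$ states are used. Every target can therefore be evaluated with at most $C_\eta n/A$ episodes of one fixed behavior policy.

For the second inequality, attach $K$ copies of the state space to the $K$ least likely root actions, so that $B\le K/A$. Each copy inherits a behavior policy.

Replacing each observed reward $R$ by $r_{\max}\cdot\mathrm{Bernoulli}(R/r_{\max})$ produces episodes of an MDP with the same values. So an estimator that is sound on all MDPs with rewards in $\{0,r_{\max}\}$ gives one that is sound on all MDPs. We may therefore restrict attention to these dominated classes.

Suppose every copy had a target for which $((1+\eta)\varepsilon,\delta/(2K),\delta/2)$-sound evaluation needs more than $4C_\eta n/A$ episodes. The fork built from these targets would contradict (2). Hence, for the behavior policy of some copy, this many episodes suffice for every target. $\square$

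### B.5 Proof of Corollary 3

*Upper bound.* Use the uniform behavior policy. For a candidate $\pi$, consider the per-decision importance sampling estimate
$$Y=\sum_{h=0}^{H-1}W_hR_h,\qquad W_h=\prod_{t=0}^hA\,\pi(A_t\mid S_t),$$
with $W_h=0$ after termination. Then $\mathbb EY=J_M(\pi)$, $W_h\le A^{h+1}$ and $\mathbb EW_h\le1$. It follows that $0\le Y\le2A^H$ and, by Minkowski's inequality,
$$\mathbb EY^2\le\Big(\sum_{h=0}^{H-1}A^{(h+1)/2}\Big)^2\le12A^H.$$
By Bernstein's inequality, the average over $O(A^H\log(K/\delta)/\varepsilon^2)$ episodes is $(\varepsilon/2,\delta/(2K))$-sound. Now apply (1) and Theorem 1.

*Lower bound.* Fix any behavior policy and a sound selector with $n$ episodes. The argument of Section B.4, with $V=1$, gives $n\ge\log(1/\delta)$.

Let $d=\lceil\log_AK\rceil\le H-1$. Start with a chain of $H-1-d$ states, in each of which the least likely action advances and all other actions terminate. Follow the chain with a complete $A$-ary tree with $d$ levels of states. Take the $K$ least likely of its $A^d$ action sequences as the exits, and let the others terminate. Then
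$$B\le A^{-(H-1-d)}\cdot KA^{-d}=KA^{1-H}.$$

Each exit leads to a one-state class of horizon one. The target takes the least likely action in that state. Its reward is Bernoulli with mean $1/2$ or $1/2+3\varepsilon$, and all other actions pay zero. We take $V=1$, so all bonuses are valid rewards. The tree has at most $2A^{d-1}<2K$ states, so the whole construction has at most $H+3K$.

By (2) with $\eta=1$, one of these classes has a $(2\varepsilon,\delta/(2K),\delta/2)$-sound estimator $L$ that uses $n'=O(nA^{1-H})$ episodes. The event $\{L>1/2\}$ has probability at most $\delta/(2K)$ under the smaller mean, and at least $1-\delta/2$ under the larger.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12+3\varepsilon)\,\|\,\mathrm{Ber}(\frac12))\le36\varepsilon^2$, and the informative action has probability at most $1/A$. The data processing inequality gives
$$\frac{36\varepsilon^2n'}{A}\ge\Big(1-\frac\delta2\Big)\log\frac{2K}\delta-\log2\ge\frac12\log\frac K\delta.$$
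Hence $n=\Omega(A^H\log(K/\delta)/\varepsilon^2)$. $\square$

### B.6 Proof of Proposition 1

All classes below have one state and horizon one. The target takes one action and the behavior policy takes another.

*(i)* Let $\mathcal I_1$ contain two instances with the same data distribution and with values $0$ and $2\varepsilon$. Let the other classes be singletons. Score candidate $1$ by $u_1+p_1\varepsilon$ and the others by their known values. Only one score is inexact, by at most $\varepsilon$, so the highest score always gives an $\varepsilon$-optimal choice. No amount of data gives accuracy below $\varepsilon$, or width below $2\varepsilon$, on $\mathcal I_1$. This proves the claims about (a) and the exceptional index.

Next, let every class contain two indistinguishable instances with values $0$ and $\varepsilon$. Choosing the largest bonus is always $\varepsilon$-optimal, but width below $\varepsilon$ is impossible on every class.

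For the remaining parts, define a class $\mathcal I^d$ indexed by $z\in\{0,1\}^d$. The target action pays $J(z)=\sum_jz_j2^{-j}$. The reward of the behavior action encodes, injectively in $[0,1]$, a copy of $z$ in which each bit is erased independently with probability $1/2$.

*(ii)* Take $K$ copies of $\mathcal I^1$ with $b_i=1/K$. Set $L_i=J_i$ if the bit of branch $i$ is seen, and $L_i=u_i$ otherwise. This never overestimates. It underestimates by more than $1/8$ only if $p_i>1/4$ and the bit is never seen, which has probability at most $e^{-n/(8K)}$. Theorem 1 gives the bound on $N_{\rm OPS}$.

When $p_i=1$, an estimate of accuracy $1/8$ determines the bit of branch $i$. That bit is unseen with probability $(1-\frac1{2K})^n\ge e^{-n/K}$. Soundness on both values of the bit thus requires $e^{-n/K}\le2\delta/K$.

*(iii)* Take $\mathcal I^d$, and let the behavior policy take each of the two exits with probability $1/2$. The selector must compare $J(z)$ with a known reward $r$. If $r>\max_zJ(z)$, it takes the known reward.

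Otherwise let $y$ be the lexicographically least string with $J(y)\ge r$. Then $J(z)\ge r$ if and only if $z\ge y$ lexicographically. Fill in every unseen bit of $z$ with the corresponding bit of $y$, and compare the result with $y$. The answer can be wrong only if $z\ne y$ and the first bit where they differ is never seen. This has probability $(3/4)^n$, which is at most $\delta$ when $n\ge4\log(1/\delta)$.

An estimate of accuracy $2\varepsilon=2^{-d-2}$ determines all of $z$. For uniform $z$ and $n$ episodes, each bit is unseen with probability $2^{-n}$, independently of the others. The probability of recovering $z$ is therefore at most
$$(1-2^{-n-1})^d\le\exp(-d\,2^{-n-1}).$$
Soundness requires this to be at least $1-\delta\ge e^{-2\delta}$, which gives $n\ge\log_2(d/(4\delta))$. $\square$
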